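# Minimax Path-length Regret for Bandits, in Expectation and with High Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

Bubeck, Li, Luo and Wei (2019) proved that a tuned $K$-armed bandit algorithm has pseudo-regret $O(\sqrt{KV_\infty\ln T}+K\ln T)$ against an adaptive adversary, where $V_\infty$ is the max-norm path-length of the losses. We strengthen this to a bound on the realized regret, remove the tuning, and determine the logarithmic factors. With $L\asymp\ln(K\ln T/\delta)$, our algorithm has regret
$$O\Big(\sqrt{KLV_\infty\ln(e+T/V_\infty)}+KL\ln\big(e+T/(KL)\big)\Big)$$
with probability $1-\delta$. The same expression with $L=1$ bounds its pseudo-regret. We prove matching lower bounds for both criteria, and show that the minimax expected regret can exceed the minimax pseudo-regret by a factor of order $\sqrt{\ln T}$.

If the adversary cannot react to the learner's most recent action, a second algorithm reduces the leading term to $\sqrt{LQ}$, where $Q$ is the squared Euclidean path-length. This bound also holds with high probability, needs no tuning, and is optimal for small $\delta$.

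## 1 Introduction

In the adversarial multi-armed bandit (MAB) problem with $K$ arms and $T$ rounds, regret $O(\sqrt{KT\ln(K/\delta)})$ can be guaranteed with probability $1-\delta$ (Auer et al., 2002; Neu, 2015). Path-length bounds replace $T$ by the total movement of the loss vectors, such as $V_p=\sum_t\|\ell_t-\ell_{t-1}\|_p$.

Against an adaptive adversary, Bubeck et al. (2019, Theorem 2) obtained $O(\sqrt{KV_\infty\ln T}+K\ln T)$. Against an oblivious one, they obtained $\tilde O(K^{1/3}V_1^{1/3}T^{1/6}+K^2)$, and Zhang (2026) obtained $O(\sqrt{KQ_\infty\ln T}+K\ln T)$ with $Q_\infty=\sum_t\|\ell_t-\ell_{t-1}\|_\infty^2$. All three results concern pseudo-regret. They give no tail bound, and against an adaptive adversary pseudo-regret does not even control the expected regret to the best arm in hindsight.

We ask what can be guaranteed for the realized regret. Theorem 1 shows that there is a price: against an adaptive adversary, the logarithms of the horizon and of $1/\delta$ must multiply. We then give two algorithms that pay only what is necessary.

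- Section 2.1 strengthens the $V_\infty$ theorem of Bubeck et al. The bound holds with high probability, depends on the realized path-length, and needs no knowledge of it. For pseudo-regret, it replaces their $\ln T$ by the optimal $\ln(e+T/V_\infty)$.
- Section 2.2 proves a high-probability bound $\tilde O(\sqrt Q+K)$ with $Q=\sum_t\|\ell_t-\ell_{t-1}\|_2^2$. It holds against any adversary that sees the learner's actions one round late, and hence against an oblivious one. Since $Q\le\min\{V_1,KQ_\infty\}$, it gives, with high probability and up to logarithms, both Zhang's rate and the rate $\sqrt{V_1}$ that Bubeck et al. asked for.

**Table 1.** Leading terms, with $L\asymp\ln(K\ln T/\delta)$. Theorem 1 matches each entry of the last column in the range stated there. For the high-probability rows this requires $\delta\le1/(K\log_2T)$.

| Adversary | Criterion | Earlier upper bound | This paper |
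|---|---|---|---|
| adaptive | pseudo-regret | $\sqrt{KV_\infty\ln T}$, tuned | $\sqrt{KV_\infty\ln(e+T/V_\infty)}$ |
| adaptive | probability $1-\delta$ | see Section 1.1 | $\sqrt{KLV_\infty\ln(e+T/V_\infty)}$ |
| adaptive | expected regret | see Section 1.1 | $\sqrt{KV_\infty}\,\ln T$ |
| oblivious | probability $1-\delta$ | $\sqrt{KQ_\infty\ln T}$, tuned, in expectation | $\sqrt{LQ}$ |

Both algorithms use a mirror descent subroutine whose high-probability bound involves only observed quantities. The first gives it an extra expert that repeats the last action, and reads the path-length bound off the regret to that expert. The second compares pairs of arms in consecutive rounds, choosing the pairs so that each arm takes part in only a constant number of comparisons on average.

### 1.1 Related work

Path-length bounds were developed for full information by Chiang et al. (2012) and Steinhardt and Liang (2014), and for MAB by Wei and Luo (2018). Ito (2021) gave a parameter-free version in terms of $V_1$. Zhang (2026) removed the tuning of the $Q_\infty$ bound at the cost of a factor $\sqrt{\ln T}$. That algorithm restarts on a path-length estimate with bounded increments, as our second one does.

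From Bubeck et al. (2019) we take the use of the last observed loss $c_{t-1}$ as a baseline, the repetition of the last arm with weight $1-c_{t-1}$, and the associated telescoping identity. Our extra expert is confidence-rated in the sense of Blum and Mansour (2007). Combining entropy with a log-barrier is due to Bubeck, Cohen and Li (2018).

The closest work on high probability is Lee et al. (2020), who prove small-loss bounds. They remark, without working out a rate, that optimistic predictions extend their method to variation-type bounds. Following Agarwal et al. (2017), they offset estimation error by a negative term proportional to the largest inverse probability. We create such a term by biasing the losses, as in Foster et al. (2020) and Zimmert and Lattimore (2022). We add an empirical form of the Exp3.P bonus, which removes the comparator's unobserved prediction error from the bound.

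Our lower bounds combine the redraw-when-played adversary of Bubeck et al. (2019) with the change of measure of Lai and Robbins (1985) and the geometric phases of Auer and Chiang (2016).

### 1.2 Problem setup and notation

Let $2\le K\le T$. In round $t$ the adversary chooses $\ell_t\in[0,1]^K$, while the learner chooses $i_t\in[K]$ and observes $c_t=\ell_{t,i_t}$. The adversary may randomize. It is *adaptive* if $\ell_t$ may depend on $i_1,\dots,i_{t-1}$, *delayed* if $\ell_t$ may depend only on $i_1,\dots,i_{t-2}$, and *oblivious* if it ignores the learner. The regret and the pseudo-regret are
$$\mathrm{Reg}=\max_i\sum_{t=1}^T(c_t-\ell_{t,i}),\qquad \overline{\mathrm{Reg}}=\max_i\mathbb E\sum_{t=1}^T(c_t-\ell_{t,i}).$$
The path-lengths $V_p$ and $Q$ are sums over $t=2,\dots,T$ of the realized sequence. We also use
$$U=\sum_{t=2}^T(\ell_{t,i_{t-1}}-\ell_{t-1,i_{t-1}})_+\le V_\infty\le V_1 .$$

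To state the rates, define $\Psi(0)=0$ and
$$\Psi(z)=z\ln(e+T/z),\qquad \mathcal R(z,v)=\sqrt{z\Psi(v)}+\Psi(z),\qquad L_\delta=\ln\frac{10K\log_2^2T}{\delta}.$$
The function $\Psi$ is increasing and concave, and $\Psi(z)/z\ge1$ is nonincreasing. Moreover,
$$\Psi(z)^2\le2z\,\Psi(\Psi(z)).\tag{1}$$
Indeed, $\Lambda=\ln(e+T/z)$ satisfies $e^\Lambda\le\Lambda(e+T/\Psi(z))$ and $\Lambda-\ln\Lambda\ge\Lambda/2$.

We write $\mathbb E_t$ for expectation given everything that precedes the learner's draws in step $t$, including the losses of that step. All constants hidden in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

## 2 Path-length Bounds for Multi-armed Bandit

We begin with the lower bounds. They constrain $V_1$, so they also apply to $V_\infty$, $U$ and $Q$. The algorithm may know $T$, $V$ and $\delta$.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for every algorithm, each of the following is forced by an adversary that always satisfies $V_1\le V$. In (a) and (b), assume $\lambda=\ln(1/\delta)\ge C$ and $T\ge CK\lambda$.*

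*(a) If $\lambda\le V\le KT$, an oblivious adversary forces $\Pr[\mathrm{Reg}\ge c(\sqrt{\lambda V}+\Psi(K\lambda))]>\delta$.*

*(b) If $\lambda\le V\le T$, an adaptive adversary forces $\Pr[\mathrm{Reg}\ge c\,\mathcal R(K\lambda,V)]>\delta$.*

*(c) If $T\ge C$ and $K\ln^2T\le V\le\sqrt T$, an adaptive adversary forces $\mathbb E\,\mathrm{Reg}\ge c\sqrt{KV}\ln T$.*

*(d) If $C\Psi(K)\le V\le T$, an adaptive adversary forces $\overline{\mathrm{Reg}}\ge c\,\mathcal R(K,V)$.*

The proof is in Appendix B. The idea behind (b) is that an arm with gap $\Delta$ could become the best arm in any of about $\ln(T/V)$ geometric phases. Ruling this out takes about $\lambda/\Delta^2$ pulls per arm and phase, and an adaptive adversary spends path-length only on those pulls.

### 2.1 Optimal bounds in terms of $V_\infty$

Both upper bounds use the following subroutine.

> **Algorithm 1** (mirror descent with bonuses).
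> **Parameters:** $N\ge2$, $L\ge1$, $A\ge0$, $B>0$, $\gamma\ge0$, $\epsilon\in[1/T,1/N]$.
> **Define:** $\theta(z)=A+\frac B{z+\gamma}$ and $\psi(x)=\sum_i\phi(x_i)$, where $\phi''(z)=\frac{20}z\big(A+\frac{LB}{z+\gamma}\big)$. Let $\mathcal X$ be the set of distributions on $N$ points with all entries at least $\epsilon$.
> **Initialize:** $x_1$ is uniform and $\rho_{0,i}=\theta(1/N)$.
> **In step $t$:**
> 1. Output $x_t$ and receive $y_t\in\mathbb R^N$.
> 2. Set $\rho_{t,i}=\max\{\rho_{t-1,i},\theta(x_{t,i})\}$ and $b_{t,i}=y_{t,i}^2/\theta(x_{t,i})+4L(\rho_{t,i}-\rho_{t-1,i})$.
> 3. Set $x_{t+1}=\arg\min_{x\in\mathcal X}\langle x,y_t-b_t\rangle+D_\psi(x,x_t)$, where $D_\psi$ is the Bregman divergence.

Write
$$\|y\|_t^2=\sum_i\frac{x_{t,i}y_i^2}{\theta(x_{t,i})},\qquad u^j=(1-N\epsilon)e_j+\epsilon\mathbf 1,\qquad \Gamma=LA+NLB\ln\Big(e+\frac1{N(\epsilon+\gamma)}\Big).$$
The next two lemmas are proved in Appendix D.

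**Lemma 2.** *Suppose that $A=0$ or $L\ge\ln N$, and that always $|y_{t,i}|\le\theta(x_{t,i})/2$. Then, for all $n$ and $j$,*
$$\sum_{t\le n}\langle x_t-u^j,y_t\rangle\le\tfrac32\sum_{t\le n}\|y_t\|_t^2+48\Gamma.\tag{2}$$
*With probability at least $1-N(1+\log_2T)e^{-L}$, for all $n$ and $j$,*
$$\sum_{t\le n}\big(\langle x_t,y_t\rangle-\langle u^j,\mathbb E_ty_t\rangle\big)\le\tfrac32\sum_{t\le n}\|y_t\|_t^2+52\Gamma.\tag{3}$$

**Lemma 3.** *Let $\xi_t\in[-\frac12,\frac12]$ and $X_t\in[0,1]$ be adapted sequences. Each inequality below holds for all partial sums simultaneously with probability at least $1-e^{-L}$:*

- *(i) $\sum(\xi_t-\mathbb E_t\xi_t)\le\sum\xi_t^2+L$;*
- *(ii) $\sum(\xi_t-\mathbb E_t\xi_t)\le\sum\mathbb E_t\xi_t^2+L$;*
- *(iii) $\sum X_t\le2\sum\mathbb E_tX_t+4L$;*
- *(iv) $\sum\mathbb E_tX_t\le2\sum X_t+4L$.*

We apply these lemmas to an epoch by conditioning on the past at its start and setting the increments to zero after its end.

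The first bandit algorithm has $N=K+1$ experts. Expert $j\in[K]$ recommends arm $\iota_{t,j}=j$ with confidence $\beta_{t,j}=1$. Expert $0$ recommends $\iota_{t,0}=i_{t-1}$ with confidence $\beta_{t,0}=1-c_{t-1}$. We set $c_0=1$, so $i_0$ is irrelevant. If $T<32NL$, the bounds below are trivial and any play will do.

> **Algorithm 2** (input $L\ge1$).
> Start with $B=8$. Each epoch runs a fresh copy of Algorithm 1 with $A=0$, $\gamma=LB^2/T$ and $\epsilon=4LB/T$.
> **In round $t$:**
> 1. Set $Z_t=\langle x_t,\beta_t\rangle$ and $w_{t,j}=x_{t,j}\beta_{t,j}/Z_t$.
> 2. Draw $j_t\sim w_t$, play $i_t=\iota_{t,j_t}$, and set $d_t=c_t-c_{t-1}$.
> 3. Feed $y_{t,j}=Z_td_t(\mathbf 1\{j_t=j\}-w_{t,j})/x_{t,j}$ to Algorithm 1.
> 4. If the sum of $d_t^2$ over the epoch has reached $\Psi(NLB^2)$, double $B$ and start a new epoch.

**Theorem 4.** *Against any adaptive adversary, Algorithm 2 has the following guarantees.*

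*(a) With $L=L_\delta$, with probability at least $1-\delta$,*
$$\mathrm{Reg}=O\big(\mathcal R(KL,U)\big)=O\Big(\sqrt{KLV_\infty\ln(e+T/V_\infty)}+KL\ln\big(e+T/(KL)\big)\Big).$$

*(b) With $L=1$, $\ \overline{\mathrm{Reg}}=O(\mathcal R(K,\mathbb EU))=O(\mathcal R(K,\mathbb EV_\infty))$.*

Taking $\delta=1/T$ in (a) gives $\mathbb E\,\mathrm{Reg}=O(\sqrt{K\,\mathbb EV_\infty}\,\ln T+K\ln^2T)$, which matches Theorem 1(c). If $\delta\le1/(K\log_2T)$, then $L_\delta=O(\ln(1/\delta))$, so (a) matches Theorem 1(b). Part (b) matches Theorem 1(d).

*Proof.* Define
$$S=\sum_{t=1}^Td_t^2,\qquad R_j=\sum_{t=1}^T\beta_{t,j}(c_t-\ell_{t,\iota_{t,j}}).$$
We first bound every $R_j$ in terms of $S$, and then use $R_0$ to bound $S$.

**The parameters are valid.** An epoch with $B\ge16$ starts only if $T\ge S\ge NLB^2/4\ge4NLB$. For $B=8$ we assumed $T\ge4NLB$. Hence $\epsilon\le1/N$ in every epoch, and there are at most $\log_2T$ epochs. Since $B\ge4$ and $x_{t,j}\ge\epsilon=4\gamma/B$, we have $Bx_{t,j}\ge2(x_{t,j}+\gamma)$. Therefore $|y_{t,j}|\le1/x_{t,j}\le\theta(x_{t,j})/2$.

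**The estimator.** From the definition,
$$\langle x_t,y_t\rangle=0,\qquad \mathbb E_ty_{t,j}=\beta_{t,j}(\ell_{t,\iota_{t,j}}-\mathbb E_tc_t)\in[-1,1],\qquad\sum_j(x_{t,j}y_{t,j})^2\le2d_t^2 .$$
It follows that
$$\beta_{t,j}(c_t-\ell_{t,\iota_{t,j}})\le-\langle u^j,\mathbb E_ty_t\rangle+2N\epsilon+\beta_{t,j}(d_t-\mathbb E_td_t).\tag{4}$$
Also $\|y_t\|_t^2\le2d_t^2/B+X_t$, where $X_t=\frac\gamma B\sum_jx_{t,j}y_{t,j}^2$ satisfies
$$X_t\le\frac{2\gamma}{B\epsilon}=\frac12,\qquad\mathbb E_tX_t\le\frac\gamma B\sum_j\frac{Z_t^2w_{t,j}}{x_{t,j}}\le\frac{NLB}T .$$

**Regret in terms of $S$.** Let $r(B)=\Psi(NLB^2)/B\ge NLB$. With sums taken over the epoch with parameter $B$,
$$\Gamma\le r(B),\qquad\sum d_t^2/B\le2r(B),\qquad\sum\mathbb E_tX_t\le r(B),\qquad\sum2N\epsilon\le8r(B).\tag{5}$$
Let $B_*$ be the last parameter used. Since $r(B_*/2^k)\le2^{-k}(1+k\ln4)\,r(B_*)$, the sum of $r(B)$ over the epochs is $O(r(B_*))$. If $B_*=8$, then $r(B_*)\le8\Psi(NL)$. Otherwise the previous epoch ended, so $\Psi(NLB_*^2)\le4S$, and (1) gives $r(B_*)^2\le8NL\Psi(S)$. In both cases,
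$$\sum_{\text{epochs}}r(B)=O(\mathcal R(NL,S)).\tag{6}$$

For (a), sum (4) over an epoch. Apply (3), Lemma 3(iii) to $X_t$, and Lemma 3(i) to the two sequences $d_t/B$ and $\beta_{t,0}d_t/B$. By (5), the epoch contributes at most $O(r(B))$ to each $R_j$. The total failure probability is at most $\log_2T\cdot(N(1+\log_2T)+3)e^{-L}\le\delta$. Outside this event, (6) gives
$$R_j\le O(\mathcal R(NL,S))\qquad\text{for }j=0,\dots,K.\tag{7}$$

For (b), sum (4) over all rounds and take expectations. The last term has mean zero. The parameters are fixed before each round, so we may replace $\mathbb E_ty_t$ by $y_t$, apply (2) to each epoch, and replace $X_t$ by $\mathbb E_tX_t$. Then (5), (6) and Jensen's inequality give
$$\mathbb ER_j\le O(\mathcal R(NL,\mathbb ES))\qquad\text{for }j=0,\dots,K.\tag{8}$$

**Bounding $S$.** Let $\Phi(z)=z-z^2/2$, which lies in $[0,\frac12]$ for $z\in[0,1]$. Since $(1-c_{t-1})d_t=\Phi(c_t)-\Phi(c_{t-1})+d_t^2/2$, every run satisfies
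$$R_0=\sum_t(1-c_{t-1})d_t-\sum_t(1-c_{t-1})(\ell_{t,i_{t-1}}-c_{t-1})\ge\frac{S-1}2-U .$$
Put $z=NL$. Let $(s,v)=(S,U)$ in case (a) and $(s,v)=(\mathbb ES,\mathbb EU)$ in case (b). Taking $j=0$ in (7) or (8) gives $s\le2v+C_1\mathcal R(z,s)$ for an absolute constant $C_1$.

We claim that $\mathcal R(z,s)=O(\mathcal R(z,v))$. This is immediate if $s\le4v$ or $s\le z$. Otherwise $s\le2C_1\mathcal R(z,s)$ and $z\Psi(s)\le s\Psi(z)$, so
$$\mathcal R(z,s)\le\sqrt{2C_1\mathcal R(z,s)\Psi(z)}+\Psi(z),$$
which gives $\mathcal R(z,s)=O(\Psi(z))$. Substituting the claim in (7) and (8) for $j\in[K]$ proves the theorem. ∎

### 2.2 Optimal bounds in terms of $Q$ for delayed and oblivious adversaries

Split time into blocks of two rounds, playing arbitrarily in a final odd round. A delayed adversary fixes both loss vectors of a block before the learner acts in it. The learner can therefore use the block to compare two arms. The difficulty is to choose the pairs: if one arm served as the reference for all others, its movement would be charged $K$ times.

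**Levels.** Given a distribution $x$ with positive entries, relabel the arms so that $x_1\le\dots\le x_K$. Let $F_j=x_1+\dots+x_j$ and $F_0=0$. Arm $j$ *owns* the interval $(F_{j-1},F_j]$. Its *level* $s(j)\ge1$ is defined by $2^{-s(j)}<F_j\le2^{1-s(j)}$. For $s\ge1$, let $\pi_s$ be the law of the owner of a uniform point of $(2^{-s-1},2^{-s}]$.

**Tests.** A test $\tau$ consists of a weight $w_\tau$, a set of arms $\mathcal S_\tau$, and a law $P_\tau$ for a pair $(I,J)$ of arms. There are two kinds.

- For each arm $j$: $w_\tau=x_j/6$, $\mathcal S_\tau=\{j\}$, $J=j$ and $I\sim\pi_{s(j)}$.
- For each level $s=2,\dots,s(1)$: $w_\tau=2^{1-s}/6$, $\mathcal S_\tau=\{j:s(j)\ge s\}$, and $J\sim\pi_s$, $I\sim\pi_{s-1}$ independently.

Let $\mu_i=\frac12\sum_\tau w_\tau(P_\tau[I=i]+P_\tau[J=i])$. Lemma 7 shows that $\mu_i\le x_i$. Thus the probabilities in line 1 below are nonnegative and sum to one.

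> **Algorithm 3** (input $L=L_\delta$).
> Set $B=2^{14}$ and start with $a=\Psi(KL)/L$. Each epoch runs a fresh copy of Algorithm 1 with $N=K$, $A=Ba$, $\gamma=0$ and $\epsilon=L/T$.
> **In each block,** with $x$ the current output of Algorithm 1:
> 1. With probability $w_\tau$, select test $\tau$ and draw $(I,J)\sim P_\tau$. With probability $x_i-\mu_i$, select no test and set $I=J=i$.
> 2. If $I=J$, play this arm twice and set $D=\zeta=0$.
> 3. Otherwise let $\kappa=\frac1{2(1+aw_\tau)}$. Play one of $I,J$ uniformly at random and observe $c$. Switch to the other with probability $q=(1+\kappa c)/2$, and otherwise repeat. Observe $c'$.
>    - After a switch, set $\zeta=0$ and $D=\pm2(c'-c)/q$, with sign $+$ when the second arm is $J$.
>    - After a repeat, set $D=0$ and $\zeta=\kappa(c'-c)^2$.
> 4. Feed $y=(D/w_\tau)\mathbf 1_{\mathcal S_\tau}$ to Algorithm 1, with $y=0$ if no test was selected.
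> 5. If the sum of $\zeta$ over the epoch has reached $8aL$, double $a$ and start a new epoch.

If $T<KL$, any play satisfies the next bound.

**Theorem 5.** *Against any delayed adversary, Algorithm 3 ensures, with probability at least $1-\delta$,*
$$\mathrm{Reg}=O\Big(\sqrt{L_\delta Q}+KL_\delta\ln\big(e+T/(KL_\delta)\big)\Big).$$

The proof is in Appendix C. The bound matches Theorem 1(a) when $\delta\le1/(K\log_2T)$. Comparing it with Theorem 1(b) shows that, for a budget on $V_1$, the whole extra factor $\sqrt{K\ln(e+T/V_1)}$ comes from reacting to the most recent action.

## Appendix A. Open Problems

The quantity $L_\delta$ contains $\ln K+\ln\ln T$, so for constant $\delta$ our high-probability upper and lower bounds still differ by a logarithmic factor. We have also not treated linear bandits. Lemma 2 uses the coordinate structure of the simplex, and we do not know the minimax high-probability path-length regret on a general convex body.

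## Appendix B. Proof of Theorem 1

Except in the second construction of part (a), arm $K$ is *safe*, with loss $1/2$ in every round. The other arms are *risky*. To prove a lower bound that is a sum of two terms, it suffices to force each term separately.

### B.1 Part (a)

**The term $\Psi(K\lambda)$.** Let $n=\lfloor\lambda/10\rfloor$, and let $M\ge1$ be the largest integer with $2n(K-1)M5^M\le T$. Set $t_k=2n(K-1)M5^k$. Maximality of $M$ gives $t_0=\Omega(\Psi(K\lambda))$. Phase $k\in[M]$ is $(t_{k-1},t_k]$.

First give every risky arm loss $1$ throughout. Let $\nu$ be the number of risky pulls, and $\nu_{i,k}$ the number of pulls of arm $i$ in phase $k$. Here $\mathrm{Reg}=\nu/2$, so we are done if $\Pr[\nu>t_0/8]\ge1/4$. Otherwise, averaging gives a risky arm $i$ and a phase $k$ with $\mathbb E[\nu_{i,k}\mathbf 1\{\nu\le t_0/8\}]\le n/4$. By Markov's inequality, $\Pr[\nu_{i,k}\le n]\ge1/2$.

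Split phase $k$ into $8n$ equal cells and mark $n$ of them. Change the loss of arm $i$ to $0$ on the unmarked cells and to $1/2$ after $t_k$. Each resulting sequence has $V_1\le8n+1\le\lambda$.

Fix a random seed of the learner for which $\nu_{i,k}\le n$ in the original run. Some marking covers all these pulls, and under that marking the run is unchanged through round $t_k$. By then the learner has lost at least $\frac52t_{k-1}$, whereas arm $i$ has lost $\frac32t_{k-1}$. Afterwards no arm is better than $i$, so $\mathrm{Reg}\ge t_0$. There are at most $2^{8n}$ markings. One of them therefore gives $\mathrm{Reg}\ge t_0$ with probability at least $2^{-8n-1}>\delta$.

**The term $\sqrt{\lambda V}$.** We may assume $V\ge100\lambda$, since otherwise the first term suffices. We use Theorem 1 of Gerchinovitz and Lattimore (2016): for $k\ge2$ arms, $\delta'\in(0,\frac14)$ and $n\ge32(k-1)\ln(2/\delta')$ rounds, every algorithm has a loss sequence in $[0,1]^k$ on which
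$$\Pr\Big[\mathrm{Reg}\ge\tfrac1{27}\sqrt{(k-1)n\ln(1/(4\delta'))}\Big]\ge\delta'/2 .$$
Take $k=\max\{2,\lceil V/T\rceil\}$, $n=\lfloor V/k\rfloor$ and $\delta'=4\delta$. The condition on $n$ follows from $V\ge100\lambda$ if $k=2$, and from $n\ge T/2-1$ and $T\ge CK\lambda$ otherwise. Set all losses outside these $k$ arms and the first $n$ rounds to $1$. A pull of an extra arm can be simulated, at no greater loss, by pulling arm $1$ and ignoring the result. Thus the bound applies, and $V_1\le kn\le V$. ∎

### B.2 Parts (b)–(d)

Fix an integer $n$ and $\Delta\in(0,\frac14]$. The *null adversary* holds an independent $\mathrm{Ber}(\frac12+\Delta)$ loss for each risky arm, and redraws it after each pull of that arm. After the $n$-th risky pull it *shuts down*, setting all losses to $1/2$ for good. Let $P_0$ be the resulting law and $\nu\le n$ the number of risky pulls up to shutdown. The expected regret to the safe arm is $\Delta\,\mathbb E_0\nu$.

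We use two standard facts:
$$\mathrm{kl}(\tfrac12+\Delta,\tfrac12-\Delta)\le16\Delta^2,\qquad \tilde P(E)\ge\tfrac12\ \Longrightarrow\ P(E)\ge\tfrac14e^{-2\mathrm{KL}(\tilde P\|P)}.\tag{9}$$
The second follows from data processing and $\mathrm{kl}(p,q)\ge p\ln(1/q)-\ln2$.

**Lemma 6.** *Suppose $n\Delta^2\ge32$, $t_0$ is a positive multiple of $8n$, $M\ge1$ and $4^Mt_0\le T$. For every algorithm there is an adaptive adversary with $V_1\le9n+K$ for which one of the following holds:*

- *(i) $\Pr[\mathrm{Reg}\ge n\Delta/2]\ge1/16$ and $\mathbb E\,\mathrm{Reg}\ge n\Delta/8$;*
- *(ii) $\Pr[\mathrm{Reg}\ge t_0\Delta/2]\ge\frac14\exp\big(-\frac{32n\Delta^2}{(K-1)M}\big)$, and always $\mathrm{Reg}\ge-n$.*

*Proof.* Under $P_0$, the observed risky losses are the first $\nu$ terms of an i.i.d. $\mathrm{Ber}(\frac12+\Delta)$ sequence $Y_1,\dots,Y_n$. The regret to the safe arm is $\Sigma_\nu$, where $\Sigma_m=\sum_{j\le m}(Y_j-\frac12)$. Kolmogorov's inequality gives
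$$P_0\Big[\max_{m\le n}|\Sigma_m-m\Delta|\ge n\Delta/2\Big]\le\frac1{n\Delta^2}\le\frac1{32}.\tag{10}$$
If $P_0[\nu=n]\ge1/8$, the null adversary satisfies (i). Assume otherwise.

Let $t_k=4^kt_0$. Some risky arm $i$ and some $k\in[M]$ satisfy $\mathbb E_0\nu_{i,k}\le n/((K-1)M)$, where $\nu_{i,k}$ counts the pulls of $i$ in $(t_{k-1},t_k]$ up to shutdown. Split $[1,t_k]$ into $8n$ equal cells, so that $t_{k-1}$ is a cell boundary. Modify the null adversary in three ways:

- Arm $i$ is also redrawn at the start of each cell.
- Its draws for rounds after $t_{k-1}$ have mean $\frac12-\Delta$.
- Shutdown occurs after round $t_k$ at the latest.

Call the resulting law $P$. There are at most $9n$ redraws, so $V_1\le9n+K$. Comparison with the safe arm gives $\mathrm{Reg}\ge-n$.

A *segment* is a maximal interval on which arm $i$ holds a single draw. The draw affects neither the learner's actions during its segment nor the time at which the segment ends. We may therefore sample it in the last round of the segment, after the learner has acted. Define $\tilde P$ by this same procedure, except that every segment ending in a pull of $i$ receives mean $\frac12+\Delta$. Under $\tilde P$, the actions and observations through round $t_k$ have their null law. The chain rule gives
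$$\mathrm{KL}(\tilde P\|P)\le16\Delta^2\,\mathbb E_0\nu_{i,k}\le\frac{16n\Delta^2}{(K-1)M}.\tag{11}$$

Now work under $\tilde P$. Let $W$ be the sum, over segments, of the length times the deviation of the draw from its mean. This is a sum of martingale differences. The lengths are at most $t_k/(8n)$ and add up to at most $t_k$, so $\tilde{\mathbb E}W^2\le t_k^2/(32n)$. Chebyshev's inequality gives $\tilde P[W\ge\Delta t_k/16]\le1/4$.

Hence, with $\tilde P$-probability at least $1-\frac18-\frac1{32}-\frac14\ge\frac12$, three things hold: there are fewer than $n$ risky pulls by round $t_k$, the regret to the safe arm is at least $-n\Delta/2$, and $W<\Delta t_k/16$. On this event the segments cover $[1,t_k]$. Those with mean $\frac12+\Delta$ have total length at most $t_k/4+n\cdot t_k/(8n)=3t_k/8$. Thus $\sum_t(\ell_{t,i}-\frac12)\le-\Delta t_k/4+W$. Since $t_k\ge32n$,
$$\mathrm{Reg}\ge\frac{\Delta t_k}4-\frac{\Delta t_k}{16}-\frac{n\Delta}2\ge\frac{\Delta t_k}8\ge\frac{\Delta t_0}2 .$$
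Now (9) and (11) give (ii). ∎

In all three remaining parts, take $n=\lfloor V/32\rfloor\ge V/64$.

**Part (b).** Let $t_0=8n$, $M=\lfloor\log_4(T/t_0)\rfloor=\Theta(\ln(e+T/V))$, and $\Delta^2=(K-1)M\lambda/(64n)$.

If $\Delta>1/4$, then $V=O(K\lambda\ln(e+T/V))$. Treating $V\le K\lambda$ and $V>K\lambda$ separately gives $\mathcal R(K\lambda,V)=O(\Psi(K\lambda))$, so part (a) suffices.

If $\Delta\le1/4$, then for large $C$ we have $n\Delta^2\ge32$ and $K\le n$. Lemma 6 gives an adversary with $V_1\le V$ that forces $\mathrm{Reg}\ge n\Delta/2=\Omega(\sqrt{K\lambda\Psi(V)})$ with probability at least $\min\{\frac1{16},\frac14\sqrt\delta\}>\delta$. Part (a) supplies the other term.

**Part (c).** Let $t_0$ be the least multiple of $8n$ that is at least $T^{7/8}$. Let $M=\lfloor\log_4(T/t_0)\rfloor=\Theta(\ln T)$ and $\Delta^2=(K-1)M\ln T/(1024n)$. Since $M\le\ln T$ and $V\ge K\ln^2T$, we have $\Delta\le1/4$. For large $T$ we also have $n\Delta^2\ge32$, $\Delta\ge T^{-1/4}$ and $9n+K\le V$.

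Case (i) of Lemma 6 gives $\mathbb E\,\mathrm{Reg}=\Omega(\sqrt{KV}\ln T)$. Case (ii) gives, for large $T$,
$$\mathbb E\,\mathrm{Reg}\ge\tfrac18T^{7/8-1/4-1/32}-n\ge\sqrt T\ge V\ge\sqrt{KV}\ln T .$$

**Part (d).** Let $\Delta^2=(K-1)\ln(T/n)/(32n)$. Since $n\ge\Psi(K)$, we have $\Delta\le1/4$. If $P_0[\nu=n]\ge1/2$, the null adversary forces $\overline{\mathrm{Reg}}\ge n\Delta/2$.

Otherwise choose a risky arm $i$ with at most $n/(K-1)$ expected pulls up to shutdown, and change the mean of all its draws to $\frac12-\Delta$. By (9), applied to the actions and observations, shutdown is now avoided with probability at least $\frac14e^{-32n\Delta^2/(K-1)}=n/(4T)$.

Given the learner's history, the current risky losses are fresh draws. So each round before shutdown in which $i$ is not played has conditional expected regret at least $\Delta$ to arm $i$, and every other round has regret zero. Without shutdown there are at least $T/2$ rounds of the first kind. Hence $\overline{\mathrm{Reg}}\ge n\Delta/8$.

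Both adversaries have $V_1\le n+K\le V$, and $n\Delta=\Omega(\sqrt{K\Psi(V)})$. By (1) and $V\ge\Psi(K)$, this is $\Omega(\mathcal R(K,V))$. ∎

## Appendix C. Proof of Theorem 5

The proof uses the following properties of the tests, which are established in Appendix D.

**Lemma 7.** *For every positive distribution $x$:*

- *(i) $\sum_{i\in\mathcal S_\tau}x_i\le6w_\tau$ for every test, and $\mu_i\le x_i$ for every arm.*
- *(ii) $\sum_\tau P_\tau[I\ne J,\ i\in\{I,J\}]\le9$ for every arm $i$.*
- *(iii) For $v\in\mathbb R^K$, $m=\langle\pi_1,v\rangle$ and $\Delta_\tau=\mathbb E_{P_\tau}[v_J-v_I]$,*
$$\sum_\tau\Delta_\tau\mathbf 1_{\mathcal S_\tau}=v-m\mathbf 1,\qquad\sum_ix_i(v_i-m)^2\le192\sum_\tau w_\tau\Delta_\tau^2 .$$

**One block.** Condition on the past and on the two loss vectors $f,g$ of the block. Because the adversary is delayed, this does not alter the law of the learner's draws. Let $v=f+g$, $d=g-f$ and $m=\langle\pi_1,v\rangle$. Let $c,c'$ be the two observed losses, also when $I=J$. Put $p=g_J-f_I$ and $p'=f_J-g_I$, and define
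$$G=\mathbb E\big[\kappa(p^2+p'^2)\mathbf 1\{I\ne J\}\big],\qquad H=\mathbb E\big[\kappa(d_I^2+d_J^2)\mathbf 1\{I\ne J\}\big].$$
We have $\frac1{4a}\le\kappa\le\frac12$, $w_\tau\kappa\le\frac1{2a}$ and $q\in[\frac12,\frac34]$. The definition of $\zeta$ and Lemma 7(ii) give
$$H/8\le\mathbb E\zeta\le H/4,\qquad H\le\frac9{2a}\|d\|_2^2.\tag{12}$$

Given $\tau$ and a pair $I\ne J$, the expected loss of the block is
$$\frac{v_I+v_J}2-\frac\kappa4(f_J-f_I)(g_J-g_I)=\frac{v_I+v_J}2-\frac\kappa8\big(p^2+p'^2-d_I^2-d_J^2\big).$$
By line 1 of the algorithm, a uniformly random member of $(I,J)$ has law $x$. Therefore
$$\mathbb E[c+c']=\langle x,v\rangle+(H-G)/8.\tag{13}$$

Given $\tau$ and $I\ne J$, the variable $D$ has mean $p+p'=v_J-v_I$ and second moment at most $4(p^2+p'^2)$. Lemma 7(iii) then gives $\mathbb Ey=v-m\mathbf 1$.

Since $|D|\le4$, Lemma 7(i) gives $|y_i|\le24/x_i\le\theta(x_i)/2$, so Lemma 2 applies. For $i\in\mathcal S_\tau$ we have $\theta(x_i)\ge B(a+\frac1{6w_\tau})\ge\frac B{12w_\tau\kappa}$. Thus the local norm satisfies
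$$\|y\|^2\le\frac{72\kappa D^2}B\le1,\qquad\mathbb E\|y\|^2\le\frac{288G}B.\tag{14}$$

**The learner's own fluctuations.** Let $W=c+c'-m-\langle x,y\rangle$. Then $|W|\le26$, and $\mathbb EW=(H-G)/8$ by (13). We claim that, for an absolute constant $C_2\ge4$,
$$\mathbb EW^2\le C_2\,a\,(G+H).\tag{15}$$
Let $I_1\sim x$ be the first arm played. Since $g_J-g_I=p-d_I$,
$$|W|\le|v_{I_1}-m|+(|p|+|d_I|)\mathbf 1\{I\ne J\}+6|D| .$$
As $\kappa\ge1/(4a)$, the last two terms have second moment $O(a(G+H))$. By Lemma 7(iii) and Jensen's inequality, the first has second moment at most $192\,\mathbb E[(p+p')^2\mathbf 1\{I\ne J\}]=O(aG)$. This proves (15).

**One epoch.** Sums now run over the blocks of an epoch with parameter $a$, and $\mathbb E$ remains the conditional expectation in each block. The regret to arm $j$ in the epoch equals
$$\sum W+\sum\big(\langle x,y\rangle-\mathbb Ey_j\big).$$
Lemma 3(ii) with $\xi=W/(16C_2a)$, together with (15), gives
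$$\sum W\le\sum\frac{H-G}8+\sum\frac{G+H}{16}+16C_2aL=\sum\frac{3H-G}{16}+O(aL).$$
For the second sum, note that $\Gamma\le2BaL$ and $\langle u^j,\mathbb Ey\rangle\le\mathbb Ey_j+2K\epsilon$. By (3), (14) and Lemma 3(iii), it is at most
$$\frac{864}B\sum G+O(aL)\le\frac1{16}\sum G+O(aL).$$
The terms in $G$ cancel. By (12), Lemma 3(iv) and the restart rule, $\sum H\le16\sum\zeta+32L=O(aL)$. So the regret in the epoch is at most $O(aL)$.

**Summing over epochs.** If the epoch ends in a restart, Lemma 3(iii) and (12) give
$$8aL\le\sum\zeta\le\frac12\sum H+4L\le\frac{9Q}{4a}+4aL .$$
Hence $a\le\sqrt{Q/L}$. The last value of $a$ is therefore at most $\max\{\Psi(KL)/L,\,2\sqrt{Q/L}\}$. Summing the geometric series gives $\mathrm{Reg}=O(\sqrt{LQ}+\Psi(KL))$.

A restart requires at least $16aL$ blocks, and $a\ge2$, so there are at most $\log_2T$ epochs. Each uses Lemma 2 once and Lemma 3 four times. The failure probability is at most $\log_2T\cdot(K(1+\log_2T)+4)e^{-L}\le\delta$. ∎

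## Appendix D. Technical Lemmas

**Proof of Lemma 3.** These inequalities are standard; for (i), see Fan et al. (2015). For $|z|\le\frac12$ we have $e^{z-z^2}\le1+z$ and $e^z\le1+z+z^2$. Hence $\exp\sum(\xi_t-\mathbb E_t\xi_t-\xi_t^2)$ and $\exp\sum(\xi_t-\mathbb E_t\xi_t-\mathbb E_t\xi_t^2)$ are supermartingales. Ville's inequality gives (i) and (ii). Take $\xi_t=X_t/2$ in (i) to get (iii), and $\xi_t=-X_t/2$ in (ii) to get (iv). ∎

**Proof of Lemma 2.** Write
$$h(z)=A+\frac{LB}{z+\gamma}\ge\theta(z),\qquad \sigma_{t,i}=\rho_{t,i}-\rho_{t-1,i},\qquad\Lambda=\ln\Big(e+\frac1{N(\epsilon+\gamma)}\Big).$$
Note that $\int_\epsilon^{1/N}\frac{dz}{z+\gamma}\le\Lambda$. With $g_t=y_t-b_t$, the optimality condition for $x_{t+1}$ gives, for $u\in\mathcal X$,
$$\langle x_t-u,g_t\rangle\le D_\psi(u,x_t)-D_\psi(u,x_{t+1})+\sum_i\sup_{z>0}\big[(x_{t,i}-z)g_{t,i}-D_\phi(z,x_{t,i})\big].\tag{16}$$

*Stability.* Fix $t,i$ and drop the indices. Since $\rho_{t-1,i}\ge A$, we have $L\sigma\le LB/(x+\gamma)\le h(x)$. Hence
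$$|g|\le\tfrac32|y|+4L\sigma\le5h(x)=x\phi''(x)/4 .$$
On $(0,2x]$ we have $\phi''\ge\phi''(x)/4$. So the bracket in (16) is nonincreasing for $z\ge2x$, and is at most $|x-z||g|-\phi''(x)(x-z)^2/8$ for $z\le2x$. Its supremum is at most
$$\frac{2g^2}{\phi''(x)}\le\frac x{10h(x)}\Big(\frac92y^2+32L^2\sigma^2\Big)\le\frac{xy^2}{2\theta(x)}+4Lx\sigma .$$

*Cost of the bonus.* We have $\langle x_t,b_t\rangle=\|y_t\|_t^2+4L\langle x_t,\sigma_t\rangle$. If $\sigma_{t,i}>0$, then $x_{t,i}$ lies below the previous minimum $m$ of that coordinate, and
$$x_{t,i}\sigma_{t,i}=x_{t,i}\int_{x_{t,i}}^m\frac{B\,dz}{(z+\gamma)^2}\le\int_{x_{t,i}}^m\frac{B\,dz}{z+\gamma}.$$
For fixed $i$, these intervals lie in $[\epsilon,1/N]$ and have disjoint interiors. Thus $L\sum_t\langle x_t,\sigma_t\rangle\le NLB\Lambda\le\Gamma$.

*Initial divergence.* Each coordinate $i\ne j$ contributes at most $\int_\epsilon^{1/N}z\phi''(z)\,dz\le20(A/N+LB\Lambda)$ to $D_\psi(u^j,x_1)$. Coordinate $j$ contributes at most $\int_{1/N}^1\phi''(z)\,dz\le20(A\ln N+NLB)$. Hence $D_\psi(u^j,x_1)\le40\Gamma$.

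Summing (16) now gives
$$\sum_{t\le n}\big(\langle x_t,y_t\rangle-\langle u^j,y_t-b_t\rangle\big)\le\tfrac32\sum_{t\le n}\|y_t\|_t^2+48\Gamma.\tag{17}$$
Since $b_t\ge0$, this proves (2).

*Concentration.* Fix $i$ and write $\rho_0=\theta(1/N)$. Let $k(t)$ be the least integer $k\ge0$ with $\theta(x_{t,i})\le2^k\rho_0$. It is determined before step $t$. It takes at most $1+\log_2T$ values, because $\theta(\epsilon)/\rho_0\le1/(N\epsilon)\le T/2$. For each $k$, apply Lemma 3(i) to $\xi_t=y_{t,i}\mathbf 1\{k(t)=k\}/(2^k\rho_0)$. With the stated probability, for all $i$, $k$ and $n$,
$$\sum_{t\le n:\,k(t)=k}(y_{t,i}-\mathbb E_ty_{t,i})\le\sum_{t\le n:\,k(t)=k}\frac{y_{t,i}^2}{\theta(x_{t,i})}+2^k\rho_0L .$$
Every value $k$ visited by step $n$ has $2^k\rho_0\le2\rho_{n,i}$. Summing over the visited values gives
$$\sum_{t\le n}(y_{t,i}-\mathbb E_ty_{t,i})\le\sum_{t\le n}\frac{y_{t,i}^2}{\theta(x_{t,i})}+4L\rho_{n,i}=\sum_{t\le n}b_{t,i}+4L\rho_0 .$$
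Average over $i$ with weights $u^j_i$, use $L\rho_0\le\Gamma$, and add the result to (17). This proves (3). ∎

**Proof of Lemma 7.** The arms of level at least $s$ have total mass at most $2^{1-s}$. Also, $2^{-s-1}\pi_s(i)$ is the length of the part of $(2^{-s-1},2^{-s}]$ owned by $i$. Hence
$$\sum_{s\ge1}2^{1-s}\pi_s(i)\le4x_i.\tag{18}$$

(i) The first claim follows from the mass bound. By the mass bound and (18), the arm tests contribute at most $x_i+4x_i$ to $12\mu_i$, and the level tests contribute at most $4x_i+2x_i$. So $\mu_i\le11x_i/12$.

(ii) Let $n_s$ be the number of arms of level $s$. If $\pi_s(i)>0$ and $s(j)=s$, then $F_{i-1}<2^{-s}<F_j$, so $i\le j$ and $x_i\le x_j$. It follows that $n_sx_i\le2^{1-s}$. By (18), the arm tests contribute at most $1+\sum_sn_s\pi_s(i)\le5$.

In the test of level $s$, the event $\{I\ne J,\ i\in\{I,J\}\}$ is possible only if $F_{i-1}$ or $F_i$ lies in $(2^{-s-1},2^{1-s})$. Each point lies in at most two such intervals. So the level tests contribute at most $4$.

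(iii) Let $m_s=\langle\pi_s,v\rangle$ and $\eta_s=m_s-m_{s-1}$. The test of arm $j$ has $\Delta_\tau=v_j-m_{s(j)}$, and the test of level $s$ has $\Delta_\tau=\eta_s$. The first claim is the telescoping identity
$$v_j-m_1=(v_j-m_{s(j)})+\sum_{s=2}^{s(j)}\eta_s .$$
By Cauchy–Schwarz, $(\sum_{s=2}^r\eta_s)^2\le4\cdot2^{r/2}\sum_{s=2}^r2^{-s/2}\eta_s^2$. Level $r$ has mass at most $2^{1-r}$, so
$$\sum_jx_j\Big(\sum_{s=2}^{s(j)}\eta_s\Big)^2\le8\sum_{s=2}^{s(1)}2^{-s/2}\eta_s^2\sum_{r\ge s}2^{-r/2}\le16\sum_{s=2}^{s(1)}2^{1-s}\eta_s^2 .$$
Therefore
$$\sum_jx_j(v_j-m_1)^2\le2\sum_jx_j(v_j-m_{s(j)})^2+32\sum_{s=2}^{s(1)}2^{1-s}\eta_s^2\le192\sum_\tau w_\tau\Delta_\tau^2 .\qquad∎$$
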